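# A Second Law for Classical Secrecy under Operations that Generate Negligible Secrecy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under local operations and public communication, forming a distribution $p_{XYZ}$ can cost more secret bits than can be distilled from it. We ask whether this loss remains when every operation that creates no secrecy is allowed. For finite alphabets, the answer depends on how that condition is read. Suppose first that an operation may be any channel on $XYZ$ whose output, on inputs of zero key cost, has key cost sublinear in the number of copies. Then all distributions of nonzero key cost are reversibly interconvertible, at rates set by the single-letter quantity $S=\min I(XY:W|Z)$, where $W$ must make $X$ and $Y$ conditionally independent. If the output must instead have exactly zero key cost, reversibility fails, and the distillable key equals an upper bound of Gohari and Anantharam. We also find the distillable key and the key cost for operations of the first kind that can neither read nor alter $Z$. Distributions with an uncorrelated eavesdropper then remain reversible, while some others have positive cost and yield no key.

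---

Secret correlations can be treated as a resource in much the same way as entanglement [1]. Alice, Bob and Eve hold many samples of $X$, $Y$ and $Z$, drawn from a distribution $p_{XYZ}$, and Alice and Bob use local operations and public communication (LOPC). They can extract secret bits at a rate $K_D(p)$ [2], and they need secret bits at a rate $K_C(p)\ge K_D(p)$ to form $p$ [3, 4].

Chitambar, Fortescue and Hsieh compared this inequality to the second law of thermodynamics and asked when it is tight [5]. They found that tightness forces a rigid block structure. If Eve is uncorrelated, for example, the only reversible distributions are the *secret block independent* (SBI) ones, in which $X$ and $Y$ are independent given a common function of the two. At the other extreme, Pauwels, Gisin and Renner have shown that $K_D=0<K_C$ is possible [6]. Thus no single quantity governs LOPC conversions in the way that entropy governs adiabatic processes.

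Is this a shortcoming of LOPC, or a property of secrecy itself? For entanglement the corresponding question is well studied. Brandão and Plenio enlarged the allowed operations to those that generate asymptotically no entanglement, as measured by robustness. They obtained a reversible theory governed by the regularized relative entropy of entanglement [7]; the required Stein's lemma is proved in [8]. Lami and Regula showed that operations generating exactly no entanglement do not suffice [9].

The extension of the Brandão–Plenio theory to other resources [10] needs a convex set of free states, and secrecy has none. Every point mass is free of secrecy, so every distribution is a mixture of free ones. In particular, no test on a sample can certify that it is secret. To our knowledge, the question has not been considered for classical secrecy.

Here we answer it. A reversible theory exists, and its entropy is a single-letter conditional version of Wyner's common information [11] (Theorem 1). The operations that achieve it use two freedoms: they may generate an exponentially small amount of secrecy, and they may read Eve's variable. Theorems 2 and 3 show that neither freedom can be removed, and they give the distillable key in each case. The three formulas are closely related to the upper bounds on $K_D$ of Gohari and Anantharam [12] (see also [13]), and we believe their operational meaning to be new.

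***Free Distributions and Operations that Preserve Them.*** All alphabets are finite, logarithms are binary, and distances are in total variation. Boldface denotes strings, and $A-B-C$ denotes a Markov chain.

A distribution $\sigma_{XYZ}$ is *free* if some channel $\overline Z|Z$, called a *witness*, gives $X-\overline Z-Y$. The intrinsic information is $I(X:Y\downarrow Z)=\min_{\overline Z|Z}I(X:Y|\overline Z)$, and this minimum is attained [14]. We use two known facts about the key cost [3, 4]:

$$I(X:Y\downarrow Z)\le K_C=\min I(XY:W|\overline Z).\tag{1}$$

The minimum is over $XY-Z-\overline Z$ and $X-W\overline Z-Y$. Hence $\sigma$ is free iff $K_C(\sigma)=0$.

An *operation* $\Lambda$ is any channel from $XYZ$ to $X'Y'E$, where $E$ is Eve's final view. The secrecy it can generate is

$$g(\Lambda)=\sup_{\sigma\text{ free}}K_C(\Lambda\sigma).$$

For a sequence of operations $\Lambda_n$ acting on $n$ copies, the supremum runs over all free distributions of the strings, not only product ones. We call the sequence

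- *strict* if $g(\Lambda_n)=0$;
- *asymptotically free* if $g(\Lambda_n)=o(n)$;
- *blind* if it is asymptotically free and $E=(\mathbf Z,M)$, with $\mathbf X'$, $\mathbf Y'$ and $M$ generated from $\mathbf{XY}$ alone.

LOPC protocols are both strict and blind.

The sequence *converts $p$ to $q$ at rate $r$* if $\Lambda_np^{\otimes n}$ is within $o(1)$ of an *ideal law*. In an ideal law, $\mathbf X'\mathbf Y'\mathbf Z'\sim q^{\otimes m}$ with $m/n\to r$, and $E$ is produced from $\mathbf Z'$ by some channel. This is the usual criterion for formation [3], and for $q$ equal to a secret bit $\Phi$ it is the usual criterion for distillation.

Let $R^{\rm s}$, $R^{\rm a}$ and $R^{\rm b}$ be the suprema of the rates for the three classes. For each class put $K_D^\bullet(p)=R^\bullet(p\to\Phi)$ and $K_C^\bullet(p)=1/R^\bullet(\Phi\to p)$.

The quantities that will appear are

$$S(p)=\min_{X-W-Y}I(XY:W|Z),\qquad S_\lambda(p)=\min_W\big[\lambda I(X:Y|W)+I(XY:W|Z)\big],\tag{2}$$

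for $\lambda\ge1$, where $W$ may be jointly distributed with all of $XYZ$. By the support lemma [15], the alphabet of $W$ can be bounded in terms of those of $XYZ$. Compactness then shows that the minima exist, that $S_\lambda$ is lower semicontinuous in $p$, and that $S_\lambda\uparrow S$ as $\lambda\to\infty$.

Note that $S(p)=0$ iff $p$ is free, and that $S_\lambda(\Phi)=S(\Phi)=1$. The quantity $S_1$ is one of the bounds of [12]. The quantity $S$ differs from $K_C$ in that $X$ and $Y$ must be independent given $W$ alone, while the cost is measured given all of $Z$.

We will repeatedly use the chain-rule inequality

$$\sum_j I(X_j:Y_j|WX_{<j}Y_{<j})\le I(\mathbf X:\mathbf Y|W),\tag{3}$$

valid for any joint law. We also use continuity of conditional entropy: an $o(1)$ change in the law changes the conditional entropy of a string of length $O(n)$ by $o(n)$, whatever the size of the conditioning variable [16].

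***How Many Free Distributions Are Needed to Mix $p$?*** Since every distribution is a mixture of free ones, it is natural to count the terms. The next lemma shows that about $2^{nS(p)}$ terms suffice for $p^{\otimes n}$. It is a wiretap-code construction, proved in Appendix A.

**Lemma 1.** *Let $W$ be jointly distributed with $XYZ\sim p$, let $R>I(XY:W|Z)$, and put $N=\lceil2^{nR}\rceil$. There are distributions $p_1,\dots,p_N$ and free distributions $\sigma_1,\dots,\sigma_N$ on $n$ letters such that $\frac1N\sum_kp_k$ is within $o(1)$ of $p^{\otimes n}$ and*

$$\frac1N\sum_kD(p_k\|\sigma_k)\le nI(X:Y|W)+o(n).$$

*If $X-W-Y$, then $p_k=\sigma_k$ for all $k$.*

Operations are linear, so they cannot increase the number of terms in a mixture. This gives most of our converse bounds.

**Lemma 2.** *Suppose that $\Lambda_n$ converts $p$ to $q$ at rate $r$.*

*(a) If $\Lambda_n$ is asymptotically free, then $rS(q)\le S(p)$.*

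*(b) Suppose there is a sequence $\kappa_n=o(n)$ such that, for each free $\sigma$, some free $\tau$ satisfies $\Lambda_n\sigma\le2^{\kappa_n}\tau$ entrywise. (Strict operations have $\kappa_n=0$.) Then $rS_\lambda(q)\le S_\lambda(p)$ for every $\lambda$, and hence $rS(q)\le S(p)$.*

*Proof.* Take $W$, $R$ and the $p_k$ from Lemma 1. Draw $K$ uniformly from $\{1,\dots,N\}$ and feed $p_K$ into $\Lambda_n$. Produce $\overline E$ from $E$ by the channel that attains the intrinsic information of $\Lambda_np_K$. Put

$$W'=(K,\overline E),\qquad \Gamma=I(\mathbf X':\mathbf Y'|W').$$

The output $\mathbf X'\mathbf Y'E$ is within $o(1)$ of an ideal law. Pass to that law, attaching $W'$ through the same conditional distribution given $\mathbf X'\mathbf Y'E$. This changes $\Gamma$ by $o(n)$. Now $E$ is produced from $\mathbf Z'$, and $\overline E$ from $KE$, so

$$I(\mathbf X'\mathbf Y':W'|\mathbf Z')\le I(\mathbf X'\mathbf Y':K|E\mathbf Z')\le\log N.$$

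Let $W_j=(W',X'_{<j},Y'_{<j})$. The letters of $\mathbf X'\mathbf Y'\mathbf Z'$ are independent, so the left side is at least $\sum_jI(X'_jY'_j:W_j|Z'_j)$. Combining this with (3) gives

$$mS_\lambda(q)\le\lambda\Gamma+\log N+o(n).\tag{4}$$

For (a), choose $W$ optimal for $S(p)$. Each $p_k$ is then free, so (1) gives $\Gamma\le g(\Lambda_n)=o(n)$. Therefore $rS_\lambda(q)\le R$. Let $R\downarrow S(p)$ and $\lambda\to\infty$.

For (b), observe that the intrinsic information of any distribution $\mu$ is at most $D(\mu\|\tau)$ for every free $\tau$. This follows by applying the witness of $\tau$ to both. If $\Lambda_n\sigma_k\le2^{\kappa_n}\tau_k$ with $\tau_k$ free, then

$$D(\Lambda_np_k\|\tau_k)\le D(\Lambda_np_k\|\Lambda_n\sigma_k)+\kappa_n\le D(p_k\|\sigma_k)+\kappa_n.$$

Hence $\Gamma\le nI(X:Y|W)+o(n)$. Insert this in (4), let $R\downarrow I(XY:W|Z)$, and minimize over $W$. $\square$

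***A Reversible Theory.*** Although no test can certify secrecy, an operation can still treat free inputs differently from $p^{\otimes n}$. It can hand Eve a hash of its input. We choose the hash long enough that she can reconstruct any *free* input that looks like $p^{\otimes n}$, yet too short for her to reconstruct $p^{\otimes n}$ itself.

A *test channel* $c$ generates two variables $UV$ from $XYZ$. Define

$$\rho_c=\max H(V|UW),\qquad R_c=H(V|UZ)-\rho_c,\tag{5}$$

where $XYZ\sim p$ and the maximum is over $W$ with $X-W-Y$ and $W-XYZ-UV$. A triple of strings is *$\gamma$-typical* if its empirical distribution is within $\gamma$ of $p$. The following lemma, proved in Appendix B, bounds Eve's uncertainty for all inputs of the relevant kind at once.

**Lemma 3.** *For every $p$, $c$ and $\delta>0$ there is $\gamma>0$ with the following property. Let $\sigma$ be any law of length-$n$ strings $\mathbf{XYZ}$ under which $\mathbf X$ and $\mathbf Y$ are independent, and generate $\mathbf{UV}$ by $c^{\otimes n}$. Then*

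$$\Pr\big[\mathbf{XYZ}\text{ is }\gamma\text{-typical and }\sigma(\mathbf V|\mathbf U)<2^{-n(\rho_c+\delta)}\big]\le2^{-\gamma n}.$$

**Lemma 4.** *If $r>0$ and $rS(q)<R_c$, then $p$ can be converted to $q$ at rate $r$ by operations with $g(\Lambda_n)$ exponentially small in $n$. If $c$ does not depend on $Z$, these operations can be taken blind.*

*Proof.* Choose $R>S(q)$ and $\delta>0$ with $rR+4\delta<R_c$, and take $\gamma$ from Lemma 3. Put

$$m=\lfloor rn\rfloor,\qquad N=\lceil2^{mR}\rceil,\qquad L=\lceil2^{n(\rho_c+2\delta)}\rceil.$$

By Lemma 1, $q^{\otimes m}$ is within $o(1)$ of a uniform mixture of free distributions $q_1,\dots,q_N$.

If its input is not $\gamma$-typical, $\Lambda_n$ gives Alice and Bob fixed strings and gives Eve $(\mathbf Z,\perp)$. Otherwise it does the following.

1. It generates $\mathbf{UV}$ by $c^{\otimes n}$.
2. It draws a uniformly random function $F$ from $\mathcal V^n$ to $\{1,\dots,L\}\times\{1,\dots,N\}$ and sets $(G,K)=F(\mathbf V)$.
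3. It draws $\mathbf X'\mathbf Y'\mathbf Z'$ from $q_K$ and gives Eve $E=(\mathbf Z,\mathbf U,F,G,\mathbf Z')$.

Consider the input $p^{\otimes n}$, which is typical with probability tending to one. For large $n$ we have $\log LN\le n(H(V|UZ)-\delta)$. By privacy amplification [15, 17], $(G,K)$ is then within $o(1)$ of being uniform and independent of $(\mathbf Z,\mathbf U,F)$. So the output approximates $q^{\otimes m}$, with Eve holding $\mathbf Z'$ and some independent data. This is an ideal law.

Now consider any free input. Eve applies its witness to $\mathbf Z$ and obtains $\overline Z$. Lemma 3 applies to the input conditioned on each value of $\overline Z$. She lists all strings $\mathbf v$ whose probability given $\overline Z$ and $\mathbf U$ is at least $2^{-n(\rho_c+\delta)}$; there are at most $2^{n(\rho_c+\delta)}$ of them. She picks a member of the list that is consistent with $G$ and computes from it a guess $\hat K$, guessing arbitrarily if there is none. The event that the input is typical and $\hat K\ne K$ has probability

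$$\epsilon_n\le2^{-\gamma n}+2^{-\delta n}.$$

She then applies the witness of $q_{\hat K}$ to $\mathbf Z'$ and keeps only the result and $\hat K$. Call this pair $\overline E$, with $\overline E=\perp$ on atypical inputs.

Let $W=(\mathbf X',\mathbf Y')$ on the error event, and let $W$ be a new constant symbol otherwise. Conditioned on $\hat K=K=k$, the triple $\mathbf X'\mathbf Y'\mathbf Z'$ has law exactly $q_k$. Hence $\mathbf X'-W\overline E-\mathbf Y'$. By (1), the key cost of the output is at most

$$H(W)\le h(\epsilon_n)+\epsilon_nm\log|\mathcal X'||\mathcal Y'|,$$

where $h$ is the binary entropy. This is exponentially small, uniformly over free inputs.

If $c$ ignores $Z$, test only $\mathbf{XY}$ for typicality and use Lemma 3 for $p_{XY}$. This leaves $\rho_c$ unchanged and makes the operation blind. $\square$

**Theorem 1.** *For all $p$ and all $q$ that are not free,*

$$R^{\rm a}(p\to q)=\frac{S(p)}{S(q)}.$$

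*Every smaller rate is achieved with $g(\Lambda_n)$ exponentially small. In particular, $K_D^{\rm a}(p)=K_C^{\rm a}(p)=S(p)$ for every $p$.*

*Proof.* The upper bound is Lemma 2(a). For the lower bound take $U=Z$ and $V=(X,Y)$. Then

$$R_c=H(XY|Z)-\max_{X-W-Y}H(XY|ZW)=S(p),$$

and Lemma 4 applies. The last statement follows from $S(\Phi)=1$, since a free target can be prepared at no cost. $\square$

It follows that $K_D\le S\le K_C$. So $S$ agrees with both rates on the reversible distributions of [5], and extends their common value to all distributions.

The quantity $S$ can be strictly smaller than $K_C$. Consider the example of Renner and Wolf [3]. The four pairs $(x,y)\in\{0,1\}^2$ have probability $1/8$ each, with $Z=X\oplus Y$. The pairs $(2,2)$ and $(3,3)$ have probability $1/4$ each, with $Z=X\bmod2$. They showed that the intrinsic information is $3/2$. Taking $W=0$ for $X<2$ and $W=X$ otherwise gives $S\le1<3/2\le K_C$.

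An equally generous allowance would make entanglement theory trivial, as noted for the trace distance in [7]. Separable states pass a test for $\delta n$ ebits with probability at most $2^{-\delta n}$, so a map could answer a pass with arbitrarily more ebits per copy. Classically no such test exists, and $S$ remains monotone.

***What if No Secrecy at All May Be Generated?*** For strict operations, the rare event in which Eve guesses wrongly can no longer be ignored. It must be hidden in noise, and this lowers the rate from $S$ to $S_1$. The noise used below is a classical counterpart of the one in Vidal and Tarrach's calculation of the robustness of a pure state [18].

**Theorem 2.** *For every $p$,*

$$K_D^{\rm s}(p)=S_1(p),\qquad S(p)\le K_C^{\rm s}(p)\le K_C(p).$$

*Thus $p$ is irreversible under strict operations whenever $S_1(p)<S(p)$. The same statements hold for the larger class of operations in Lemma 2(b).*

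The class in Lemma 2(b) is the direct transcription of the robustness condition of Brandão and Plenio. So the condition that makes entanglement reversible does not make secrecy reversible; Corollary 1 below gives examples with $S_1<S$.

*Proof.* Lemma 2(b) gives $K_D^{\rm s}\le S_1$ and $K_C^{\rm s}\ge S$, also for the larger class. Since LOPC is strict, $K_C^{\rm s}\le K_C$. It remains to distill at rates approaching $S_1>0$ with strict operations.

Fix $0<\delta<S_1/4$ and put $\theta=H(XY|Z)-S_1(p)$. By semicontinuity, choose $\gamma>0$ so that $H(XY|Z)-S_1\le\theta+\delta$ for every distribution within $\gamma$ of $p$. Set

$$L=\lceil2^{n(\theta+2\delta)}\rceil,\qquad N=2^{\lfloor n(S_1-3\delta)\rfloor},\qquad\epsilon=2^{-\delta n}.$$

The operation has three branches. Eve keeps $\mathbf Z$ and learns which branch occurred.

1. With probability $\epsilon$, it ignores its input and draws $(k,k')$ uniformly from $\{1,\dots,N\}^2$. Alice gets $k$, Bob gets $k'$, and Eve gets both.
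2. Otherwise, if the input is not $\gamma$-typical, Alice and Bob get fixed values.
3. Otherwise, it draws a uniformly random function $F$ into $\{1,\dots,L\}\times\{1,\dots,N\}$ and sets $(G,K)=F(\mathbf X,\mathbf Y)$. Alice and Bob both get $K$, and Eve gets $(F,G)$.

On $p^{\otimes n}$ the third branch occurs with probability tending to one. Since $\log LN\le n(H(XY|Z)-\delta)+1$, privacy amplification shows that $K$ is a secret key.

Let $\sigma$ be a free input, extended by its witness to $\sigma(\mathbf x,\mathbf y,\mathbf z,\bar z)$. We construct a witness for the output. On the third branch, Eve outputs $b=(\overline Z,\mathbf Z,F,G)$. Let $d_b(k)$ be the probability that this branch occurs with the value $b$ and the key $k$. On the first branch, having seen $k\neq k'$, she outputs $b$ with probability

$$\frac{N^2}{\epsilon}\sqrt{d_b(k)d_b(k')}.$$

In all remaining cases she outputs the values held by Alice and Bob, which she knows.

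The joint probability of $(b,k,k')$ is then $\sqrt{d_b(k)}\sqrt{d_b(k')}$ for all $k,k'$, which is a product. So this rule is a witness, provided that its probabilities sum to at most one, that is,

$$\sum_b\sqrt{d_b(k)d_b(k')}\le\frac{\epsilon}{N^2}\qquad(k\ne k').\tag{6}$$

Define

$$s(\mathbf z,\bar z)=\sum_{\mathbf x,\mathbf y}\sqrt{\sigma(\mathbf x,\mathbf y,\mathbf z,\bar z)},\qquad\Sigma=\sum_{\mathbf z,\bar z}s(\mathbf z,\bar z)^2,$$

where the first sum is restricted to typical triples. Bound each $\sqrt{d_b(k)}$ by the sum of the square roots of its terms. Two distinct pairs $(\mathbf x,\mathbf y)$ receive the same value of $G$ and the respective keys $k,k'$ with probability $1/(LN^2)$. So the left side of (6) is at most $\Sigma/(LN^2)$, and it suffices to show $\Sigma\le\epsilon L$.

Assume $\Sigma>0$, and let $Q=s\sqrt\sigma/\Sigma$ on typical triples and $Q=0$ elsewhere. This is a probability distribution with $Q(\mathbf x,\mathbf y|\mathbf z,\bar z)=\sqrt\sigma/s$. Substitution gives

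$$\log\Sigma=H_Q(\mathbf{XY}|\mathbf Z\overline Z)-D(Q\|\sigma)\le H_Q(\mathbf{XY}|\mathbf Z\overline Z)-I_Q(\mathbf X:\mathbf Y|\overline Z).$$

The inequality holds because $\mathbf X-\overline Z-\mathbf Y$ under $\sigma$.

Let $j$ be a uniformly random position and $W=(j,\overline Z,X_{<j},Y_{<j})$. By the chain rule and (3),

$$\log\Sigma\le n\big[H_Q(X_jY_j|Z_jW)-I_Q(X_j:Y_j|W)\big].$$

The bracket is at most $H(XY|Z)-S_1$ evaluated on the law of $X_jY_jZ_j$. That law is within $\gamma$ of $p$, because $Q$ is supported on typical triples. Hence $\Sigma\le2^{n(\theta+\delta)}\le\epsilon L$. Letting $\delta\to0$ completes the proof. $\square$

***What if Eve's Variable Cannot Be Read?*** The operations of Theorem 1 compare $\mathbf Z$ with $\mathbf{XY}$, which no device shared by Alice and Bob could do. Blind operations remove this ability. Define

$$S_\to(p)=\inf_{X-W-Y}\ \sup_{UV-XY-WZ}\big[I(V:W|U)-I(V:Z|U)\big].\tag{7}$$

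The inner expression is the one-way key rate, against Eve, from a party holding $XY$ to a party holding $W$ [2]. The formula is the sharper bound of [12], with its auxiliary variable restricted to make $X$ and $Y$ independent.

**Theorem 3.** *For every $p$, we have $K_C^{\rm b}(p)=S(p)$ and $K_D^{\rm b}(p)=S_\to(p)$. There are distributions with $S_\to=0<S$.*

*Proof.* For the cost, Lemma 2(a) gives $K_C^{\rm b}\ge S$. For the source $\Phi$, the test channel with $U$ constant and $V=X$ has $R_c=1$. So Lemma 4 gives equality.

For distillation, Lemma 4 achieves every rate below $\sup_cR_c$, where $c$ ranges over test channels that ignore $Z$. Appendix C shows by a minimax argument that this supremum is $S_\to$.

Conversely, suppose a blind sequence distills $m$ bits, with message $M$. Fix $W$ with $X-W-Y$ and $W-XY-Z$, and attach it to every copy. For each value of $\mathbf W$, the conditional law of $\mathbf{XY}$ is a product, and so together with a constant $\mathbf Z$ it is a free input. By (1), some $\overline M$ produced from $M\mathbf W$ therefore satisfies $I(\mathbf X':\mathbf Y'|\overline M\mathbf W)\le g(\Lambda_n)$. Consequently,

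$$H(\mathbf X'|M\mathbf W)\le H(\mathbf X'|\overline M\mathbf W)\le g(\Lambda_n)+H(\mathbf X'|\mathbf Y')=o(n).$$

Secrecy gives $H(\mathbf X'|M\mathbf Z)=m-o(n)$. Take $j$ uniform, $V=\mathbf X'$ and $U=(j,M,W_{<j},Z_{>j})$. The Csiszár–Körner identity [15, Lemma 17.12] yields

$$m-o(n)\le I(\mathbf X':\mathbf W|M)-I(\mathbf X':\mathbf Z|M)=n\big[I(V:W_j|U)-I(V:Z_j|U)\big].$$

Since $UV-X_jY_j-W_jZ_j$ and $W$ was arbitrary, $K_D^{\rm b}\le S_\to$.

For the last claim we use an eavesdropper who is less noisy than some $W$ but cannot simulate it. This mechanism for vanishing key is not ours [6, 13], and we only verify a convenient instance. Let $X,Y$ be uniform bits with $\Pr[X=Y]=5/9$. Let $T$ equal $X$ or $Y$ according to a fair coin. Let $Z$ be $T$ erased with probability $1/2$, and let $W$ be $T$ flipped with probability $1/5$.

Given $W=0$, the pairs $00,01,10,11$ have weights $4:2:2:1$, and the case $W=1$ is symmetric. So $X-W-Y$. The strong data-processing inequality for the binary symmetric channel [19] gives

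$$I(V:W|U)\le\tfrac9{25}I(V:T|U)\le\tfrac12I(V:T|U)=I(V:Z|U).$$

Thus $S_\to=0$.

Now suppose $\overline Z$ is a witness, and consider an outcome with probability $\alpha$ given $T=0$ and $\beta$ given $T=1$. The four pairs then have weights $5\alpha:2(\alpha+\beta):2(\alpha+\beta):5\beta$. These form a product only if $\alpha=4\beta$ or $\beta=4\alpha$. The laws of $\overline Z$ given $T=0$ and given $T=1$ would therefore be at distance $3/5$. The corresponding laws of $Z$ are at distance $1/2$, a contradiction. So $p$ is not free, and $S>0$. $\square$

***Returning to Pure States.*** Embed $p$ in the quantum state $\sum\sqrt{p(x,y,z)}\,|xyz\rangle$, as in [1, 5]. Alice and Bob's reduced state is pure exactly when $Z$ is independent of $XY$. All entangled pure states are reversibly interconvertible [20], whereas under LOPC only the SBI members of this classical family are reversible [5]. Our results locate the source of this mismatch. Write $C(p)=\min_{X-W-Y}I(XY:W)$ for Wyner's common information.

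**Corollary 1.** *Let $Z$ be independent of $XY$ in both $p$ and $q$, and let $C(q)>0$.*

*(a) Under blind operations, $R^{\rm b}(p\to q)=C(p)/C(q)$.*

*(b) Under strict operations, $K_D^{\rm s}(p)=I(X:Y)$ and $K_C^{\rm s}(p)=C(p)$. These are the LOPC rates, and they agree iff $p$ is SBI.*

*Proof.* Independence gives $I(XY:W|Z)\ge I(XY:W)$, with equality when $WXY$ is independent of $Z$. So $S=C$, and $K_C=C$ by (1).

For (a), the test channel with $U$ constant and $V=(X,Y)$ has $R_c=C(p)$. Apply Lemmas 4 and 2(a).

For (b), we have $I(X:Y|W)+I(XY:W)\ge I(X:Y)$, with equality for constant $W$. So $S_1=I(X:Y)$, which equals $K_D$ [2], and Theorem 2 gives both rates. By [5, Lemma 2], they agree iff $p$ is SBI. $\square$

For instance, two uniform bits that differ with probability $a\in(0,1/2)$, with Eve uncorrelated, are irreversible under all strict operations. Under blind operations they are reversible, with Wyner's common information in the role of the entropy of entanglement.

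***Conclusions.*** The table collects the rates we have found.

| Operations | Distillable key | Key cost | Every $p$ reversible? |
|---|---|---|---|
| Asymptotically free | $S$ | $S$ | Yes |
| Blind | $S_\to$ | $S$ | No, but yes for uncorrelated Eve |
| Strict | $S_1$ | between $S$ and $K_C$ | No |

Classical secrecy therefore obeys a second law under asymptotically free operations. Its entropy counts the free distributions needed to mix $p^{\otimes n}$, and it can be computed from a single copy. As with their quantum counterparts, these operations describe the limits of the theory, and we do not claim that distant parties can implement them.

We have not determined the strict key cost when Eve is correlated. It would be interesting to know whether it can fall below $K_C$. If it cannot, then by Theorem 2 and [5, Lemma 2], block independence of $p_{XY\overline Z}$ for some optimal $\overline Z$ would remain necessary for reversibility under every operation that creates no secrecy.

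## References

[1] D. Collins and S. Popescu, Phys. Rev. A **65**, 032321 (2002).

[2] U. Maurer, IEEE Trans. Inf. Theory **39**, 733 (1993); R. Ahlswede and I. Csiszár, ibid. **39**, 1121 (1993).

[3] R. Renner and S. Wolf, in *EUROCRYPT 2003*, LNCS **2656**, p. 562.

[4] A. Winter, in *Proc. IEEE ISIT 2005*, p. 2270.

[5] E. Chitambar, B. Fortescue and M.-H. Hsieh, "A classical analog to entanglement reversibility," arXiv:1502.04433.

[6] J. Pauwels, N. Gisin and R. Renner, "Bipartite bound information exists," arXiv:2607.25838.

[7] F. G. S. L. Brandão and M. B. Plenio, Nat. Phys. **4**, 873 (2008); Commun. Math. Phys. **295**, 829 (2010).

[8] M. Hayashi and H. Yamasaki, arXiv:2408.02722; L. Lami, arXiv:2408.06410.

[9] L. Lami and B. Regula, Nat. Phys. **19**, 184 (2023).

[10] F. G. S. L. Brandão and G. Gour, Phys. Rev. Lett. **115**, 070503 (2015).

[11] A. D. Wyner, IEEE Trans. Inf. Theory **21**, 163 (1975).

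[12] A. Gohari and V. Anantharam, IEEE Trans. Inf. Theory **56**, 3973 (2010).

[13] A. Gohari, O. Günlü and G. Kramer, arXiv:1709.05174; H. Abin and A. Gohari, arXiv:2502.00294.

[14] U. Maurer and S. Wolf, IEEE Trans. Inf. Theory **45**, 499 (1999); M. Christandl, R. Renner and S. Wolf, in *Proc. IEEE ISIT 2003*, p. 258.

[15] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. (Cambridge, 2011).

[16] R. Alicki and M. Fannes, J. Phys. A **37**, L55 (2004).

[17] C. H. Bennett, G. Brassard, C. Crépeau and U. Maurer, IEEE Trans. Inf. Theory **41**, 1915 (1995).

[18] G. Vidal and R. Tarrach, Phys. Rev. A **59**, 141 (1999).

[19] R. Ahlswede and P. Gács, Ann. Probab. **4**, 925 (1976).

[20] C. H. Bennett, H. J. Bernstein, S. Popescu and B. Schumacher, Phys. Rev. A **53**, 2046 (1996).

[21] P. Cuff, IEEE Trans. Inf. Theory **59**, 7071 (2013).

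[22] H. Tyagi and S. Watanabe, IEEE Trans. Inf. Theory **66**, 689 (2020).

[23] A. Montanari, Eur. Trans. Telecommun. **19**, 385 (2008); P. Raghavendra and N. Tan, in *Proc. SODA 2012*, p. 373.

[24] K. Fan, Proc. Natl. Acad. Sci. USA **39**, 42 (1953).

## Appendix A: Mixtures of Free Distributions

Here we prove Lemma 1. Choose $\delta>0$ with $R>I(XY:W|Z)+\delta$, and put $L=\lceil2^{n(I(W:Z)-\delta)}\rceil$. Draw codewords $\mathbf w(k,l)$, for $k\le N$ and $l\le L$, independently from $p_W^{\otimes n}$. With probability tending to one, the codebook has the following three properties.

1. The uniform mixture of the laws $p^{\otimes n}(\mathbf x,\mathbf y,\mathbf z|\mathbf w(k,l))$ is within $o(1)$ of $p^{\otimes n}$. This is the soft-covering lemma [11, 21], which applies because the total rate exceeds $I(XYZ:W)$.
2. For each $k$ there is a partition of $\mathcal Z^n$ into decoding sets $D_{k,l}$ such that $\mathbf Z\in D_{k,l}$ with probability $1-o(1)$, on average over $k$ and $l$. This is the channel coding theorem, since either $L=1$ or the rate of $l$ is below $I(W:Z)$.
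3. The average over $k$ and $l$ of $\sum_jI(X:Y|W=w_j(k,l))$ is $nI(X:Y|W)+o(n)$. This is the law of large numbers.

Fix such a codebook. For each $k$, delete the indices $l$ whose decoding set is empty; at least one index remains. By property 2, a vanishing fraction is deleted on average.

Define $p_k$ as follows. Choose a remaining $l$ uniformly and draw $\mathbf{XYZ}$ from $p^{\otimes n}(\cdot|\mathbf w(k,l))$. If $\mathbf Z\notin D_{k,l}$, replace it by a fixed element of $D_{k,l}$. By properties 1 and 2, $\frac1N\sum_kp_k$ is within $o(1)$ of $p^{\otimes n}$.

Define $\sigma_k$ in the same way, except that $\mathbf X$ and $\mathbf Y$ are drawn independently from their marginals given $\mathbf w(k,l)$. Keep the conditional law of $\mathbf Z$ given $(l,\mathbf x,\mathbf y)$ as in $p_k$. Where that law is undefined, use the fixed element of $D_{k,l}$.

Under $\sigma_k$, the index $l$ is a function of $\mathbf Z$ and makes $\mathbf X$ and $\mathbf Y$ independent. So $\sigma_k$ is free. Moreover, $D(p_k\|\sigma_k)$ is the average over the remaining $l$ of $\sum_jI(X:Y|W=w_j(k,l))$. Property 3 gives the stated bound. If $X-W-Y$, the two constructions coincide. $\square$

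## Appendix B: Eve's List for Typical Inputs

Here we prove Lemma 3. We combine a change of measure, in the manner of [22], with the known device of removing correlations by conditioning on a few random positions [23].

Suppose the claim fails for some $\gamma<1/4$, some $n$ and some $\sigma$. Let $Q$ be the law of $\mathbf{XYZUV}$ conditioned on the event in the lemma. Then $D(Q\|\sigma)<\gamma n$, where $\sigma$ now includes $\mathbf{UV}$. All entropies below refer to $Q$.

The divergence bound has three consequences:

$$H(\mathbf V|\mathbf U)\ge\mathbb E_Q[-\log\sigma(\mathbf V|\mathbf U)]-\gamma n\ge n(\rho_c+\delta-\gamma),\tag{8}$$

$$I(\mathbf X:\mathbf Y)\le\gamma n,\tag{9}$$

$$\sum_j\mathbb E_Q\,D\big(Q_{U_jV_j|\mathbf{XYZ}}\,\big\|\,c(\cdot|X_jY_jZ_j)\big)\le\gamma n.\tag{10}$$

Inequality (9) uses the independence of $\mathbf X$ and $\mathbf Y$ under $\sigma$. Inequality (10) uses the product form of $c^{\otimes n}$.

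Apply (3) and (9) with the positions in a uniformly random order, and average over the first $\lfloor\sqrt\gamma\,n\rfloor+1$ terms. This produces a set $A$ of at most $\sqrt\gamma\,n$ positions with the following property. For $j$ uniform outside $A$ and $W=(j,X_A,Y_A)$,

$$I(X_j:Y_j|W)\le\sqrt\gamma.$$

Next,

$$H(\mathbf V|\mathbf U)\le H(X_AY_AV_A)+\sum_{i\notin A}H(V_i|U_iX_AY_A).$$

Together with (8), this gives

$$H(V_j|U_jW)\ge\rho_c+\delta-O(\sqrt\gamma).$$

By typicality, the law of $X_jY_jZ_j$ is within $O(\sqrt\gamma)$ of $p$. By (10) and convexity, the conditional law of $U_jV_j$ given $X_jY_jZ_jW$ has average divergence at most $2\gamma$ from $c$. All implied constants depend only on the alphabets.

By the support lemma, we may reduce $W$ to an alphabet of fixed size while preserving the law of $X_jY_jZ_jU_jV_j$ and the three quantities

$$I(X_j:Y_j|W),\qquad H(V_j|U_jW),\qquad H(U_jV_j|X_jY_jZ_jW).$$

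This also preserves the average divergence from $c$.

If the claim failed for arbitrarily small $\gamma$, these laws would have a limit point as $\gamma\to0$. In the limit, $XYZ\sim p$, the chain $X-W-Y$ holds, $UV$ is generated from $XYZ$ by $c$, and $H(V|UW)\ge\rho_c+\delta$. This contradicts (5). $\square$

## Appendix C: The Minimax Step in Theorem 3

We show that $\sup_cR_c=S_\to$, where $c$ ranges over test channels that ignore $Z$.

Let $\mathcal N$ be the set of probability measures $\nu$ on product distributions $\pi_{XY}$ whose mean is $p_{XY}$. It is nonempty, convex and weakly compact. A finite variable $W$ with $X-W-Y$ corresponds to a finitely supported $\nu$, namely the law of $p_{XY|W}$. Such measures are dense in $\mathcal N$ by the Krein–Milman theorem, since the extreme points of $\mathcal N$ have at most $|\mathcal X||\mathcal Y|$ atoms.

Define

$$f(c,\nu)=I(V:XY|U)-I(V:Z|U)-\int I_\pi(V:XY|U)\,d\nu(\pi).$$

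The subscript $\pi$ means that $c$ is applied to $XY\sim\pi$, and the first two terms are evaluated on $p$. When $\nu$ corresponds to $W$, the chain $UV-XY-W$ gives

$$f(c,\nu)=I(V:W|U)-I(V:Z|U)=H(V|UZ)-H(V|UW).$$

The integrand equals $H_\pi(XY|U)-H_\pi(XY|UV)$. It is therefore continuous in $\pi$, with a modulus that does not depend on $c$ [16]. So both $f(c,\cdot)$ and $\sup_cf(c,\cdot)$ are continuous on $\mathcal N$. By density,

$$R_c=\min_\nu f(c,\nu),\qquad S_\to=\min_\nu\sup_cf(c,\nu).$$

The function $f$ is affine in $\nu$. Any convex combination of $f(c,\cdot)$ and $f(c',\cdot)$ equals $f(c'',\cdot)$, where $c''$ chooses between $c$ and $c'$ by a coin toss and records the toss in $U$. Fan's minimax theorem [24] applies to a function that is continuous and convex on a compact convex set in one argument, and closed under mixing in this way in the other. It gives

$$\sup_c\min_\nu f(c,\nu)=\min_\nu\sup_cf(c,\nu),$$

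which is the claim. $\square$
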